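\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\ket{\lvert}{\rangle}
\DeclarePairedDelimiter\bra{\langle}{\rvert}
\DeclarePairedDelimiter\avg{\langle}{\rangle}
\newcommand{\opket}[1]{\lvert #1\rangle\!\rangle}
\newcommand{\opbra}[1]{\langle\!\langle #1\rvert}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
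\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}
\newcommand{\sK}{\mathsf K}
\newcommand{\sL}{\mathsf L}
\newcommand{\sO}{\mathsf O}
\newcommand{\sV}{\mathsf V}
\newcommand{\bs}{\mathbf s}
\newcommand{\br}{\mathbf r}
\newcommand{\bt}{\mathbf t}
\newcommand{\srate}{s_{\mathrm{rate}}}
\newcommand{\sdist}{s_{\mathrm{dist}}}

\title{The Price of an Unknown Hamiltonian\\ in Worst-Case Dissipation Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the total evolution time needed to decide whether the dissipator of a time-independent $n$-qubit Lindblad generator has diamond norm at most $\eps_1$ or at least $\eps_2$, with no locality assumption. Writing $d=2^n$ and $\delta=\eps_2-\eps_1$, the answer for an unknown Hamiltonian is $\widetilde\Theta\bigl((d\eps_2+d^2\eps_1)/\delta^2\bigr)$. The lower bound holds against adaptive protocols with quantum memory and arbitrarily fast control, as soon as the Hamiltonian may be as large as a constant multiple of $\delta$.

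The term quadratic in $d$ is caused by this weak Hamiltonian. If the Hamiltonian is known to within a small constant times $\delta/n$, and $\eps_2\ge5\eps_1$, the optimal time falls to $\widetilde\Theta(d\eps_2/\delta^2)$. For the largest jump rate, which agrees with the diamond norm up to a constant factor, both characterizations hold for all thresholds. At thresholds such as $\eps_2=5\eps_1$, increasing the calibration error by a factor $O(n)$ therefore makes the test slower by a factor $2^n/\mathrm{poly}(n)$.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

A quantum device suffers from two kinds of error. Coherent errors come from a miscalibrated Hamiltonian and can be cancelled once they are known. Dissipative errors come from the environment and remain after calibration. For Markovian dynamics~\cite{GKS76,Lin76} the generator splits canonically into these two parts~\cite{HCLA14}. One would like to check that the dissipative part is acceptably small without first learning the coherent one.

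Recent work shows that this is possible for local noise. Cai~\cite{Cai26} detects dissipation of strength $\eps$ in evolution time $O(1/\eps)$ when the jump operators are local and have bounded degree. Bao, Cai and Shang~\cite{BCS26} remove the degree bound and solve the tolerant problem, separating strength at most $\eps_1$ from strength at least $\eps_2$ in time $\Theta(\eps_2/(\eps_2-\eps_1)^2)$. Their tester projects the Hamiltonian away and samples a \emph{jump state} that depends on the dissipator alone. Their lower bound uses no Hamiltonian. So in their setting, not knowing the Hamiltonian costs nothing.

These results use the normalized Frobenius norm, which averages over inputs. Locality makes this average comparable to the worst case, but locality of the noise is itself an assumption about the device. A single collective state decaying at unit rate has Frobenius strength $\Theta(2^{-n/2})$, and yet it spoils any computation that passes through that state. A guarantee for every input calls for the diamond norm. This raises two questions. How much time does a tolerant test of worst-case dissipation take? Is the Hamiltonian still free?

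We answer the first question up to logarithmic factors, for all thresholds. The answer to the second is no. An unknown Hamiltonian comparable in size to the gap between the thresholds raises the cost from nearly linear to nearly quadratic in the dimension, and no amount of fast control prevents this.

\subsection{Main results}

Let $d=2^n$. An $n$-qubit Lindblad generator can be written with traceless jump operators $L_a$ as
\begin{equation}\label{eq:lindblad}
 \cL=-i[H,\cdot]+\cD,\qquad
 \cD(\rho)=\sum_aL_a\rho L_a^\dagger-\tfrac12\{A,\rho\},\qquad
 A=\sum_aL_a^\dagger L_a .
\end{equation}
Both $\cD$ and $A$ are determined by $\cL$. We consider three measures of worst-case dissipation:
\[
 \srate=2\norm{A}_\infty,\qquad
 s_\diamond=\norm{\cD}_\diamond,\qquad
 \sdist=\min_{K=K^\dagger}\norm{\cL+i[K,\cdot]}_\diamond .
\]
They are twice the largest jump rate of any input, the diamond norm of the dissipator, and the diamond distance from Hamiltonian generators. They satisfy $\srate/4\le\sdist\le s_\diamond\le\srate$.

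Let $s$ be any one of the three, let $0\le\eps_1<\eps_2$, and put $\delta=\eps_2-\eps_1$. The task is to distinguish $s\le\eps_1$ from $s\ge\eps_2$ using the channels $e^{t\cL}$, $t\ge0$. The only promises are $\norm{\cL}_\diamond\le\Lambda$ and $\norm{H}_\infty\le h$. A known part of the Hamiltonian can be cancelled between short calls, so $h$ plays the role of the calibration error. As in~\cite{BCS26}, we count total evolution time, and we do not charge for the number of calls or for known operations.

\begin{theorem}[Unknown Hamiltonian, informal version of Theorems~\ref{thm:upper} and~\ref{thm:lower}]\label{thm:main1}
For each of the three measures and every $h$, there is a tester with total time
\[
 O\left(\frac{d\,\eps_2+d^2\eps_1}{\delta^2}\right).
\]
If $h\ge C_0\delta$ and $\Lambda\ge C_0\eps_2$, where $C_0$ is an absolute constant, then no adaptive tester improves on this bound by more than a factor $O(\log^3(2d\eps_2/\delta))$.
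\end{theorem}

The tester uses the device only to prepare the jump states of~\cite{BCS26}. Under an unknown Hamiltonian, that nonadaptive experiment is therefore nearly as good for this task as any coherent protocol. With a calibrated Hamiltonian one can do much better.

\begin{theorem}[Calibrated Hamiltonian, informal version of Theorems~\ref{thm:cal-upper} and~\ref{thm:cal-lower}]\label{thm:main2}
Let $h\le c_0\delta/n$, where $c_0>0$ is an absolute constant. Suppose that $s=\srate$ or that $\eps_2\ge5\eps_1$. Then there is a tester with total time
\[
 O\left(\frac{n\,d\,\eps_2}{\delta^2}\right).
\]
If $\Lambda\ge\eps_2$, then every tester needs time $\Omega(d\eps_2/\delta^2)$, even for $h=0$.
\end{theorem}

For example, distinguishing $\norm{\cD}_\diamond\le\eps/5$ from $\norm{\cD}_\diamond\ge\eps$, with $\Lambda=C_0\eps$, takes time
\[
 O\left(\frac{n\,2^n}{\eps}\right)\ \text{ if } h\le\frac{c_0\eps}{2n},
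 \qquad\qquad
 \Omega\left(\frac{4^n}{n^3\eps}\right)\ \text{ if } h\ge C_0\eps .
\]
The effect belongs to the tolerant problem: for $\eps_1=0$ the two theorems give $\Theta(d/\eps_2)$ for every $h$.

We do not determine the complexity in the window $c_0\delta/n<h<C_0\delta$, or the calibrated complexity of $s_\diamond$ and $\sdist$ when $\eps_2<5\eps_1$. Our hard instances are nonlocal, so they do not conflict with~\cite{Cai26,BCS26}.

\subsection{Technical overview}

\paragraph{A power method for calibrated devices.}
Between jumps the system evolves by $e^{-t(A/2+iH)}$. An interference experiment gives an unbiased estimate of this matrix applied to any chosen vector, with bounded variance in every direction. When $H$ is small, a stochastic power iteration finds the top eigenvalue of $A$ from about $d$ such estimates. The iteration sees only the combination $A/2+iH$. This suggests a way to defeat it, because a random $H$ slightly larger than a rank-one spike in $A$ should absorb the outlying eigenvalue, as in spiked random matrices~\cite{BBP05}. The main work is to prove that every other protocol is defeated too.

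\paragraph{The diamond norm from jump states.}
The output of a Lindblad generator on a pure state has at most one negative eigenvalue. As a result, its diamond norm depends on the jump state only through a marginal and through matrix elements between product vectors. These have a net of size $e^{O(d)}$, although the jump state has about $d^4$ parameters. An estimator with exponential tails in each direction then gives the upper bound of Theorem~\ref{thm:main1}.

\paragraph{Fourier transforming the Hamiltonian.}
In our hard instances all excited states decay to a ground state, with $A=I$ or $A=I+uu^\dagger$ for a Gaussian vector $u$. We hold $H$ in superposition and pass to the Fourier dual variable $\xi$, a Hermitian matrix. Every amplitude is holomorphic in $H-iA/2$, so changing $A$ is a complex translation of $H$. After the transform, it is multiplication by an exponential. For every tester, the likelihood ratio of the two cases after $N$ jumps then becomes a constant times
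\[
 \E_u\Bigl[e^{u^\dagger\xi u}\,(I+uu^\dagger)^{\otimes N}\Bigr].
\]
This operator acts on a record of the $N$ states that have decayed. The identity is exact, and it does not need a strong Hamiltonian.

\paragraph{Bounding the growth of the likelihood.}
The likelihood operator evolves as a martingale. Its increments are hard to bound because the next input may be entangled with the whole record. If the record were classical, the increment would be a resolvent, and one would control it by a trace exponential, using $e^{X}\preceq\Tr(e^X)I$. Section~\ref{sec:record} proves an analogue of this inequality for the noncommuting operators that actually occur. Its polynomial losses are multiplied by an exponentially small factor, so they cost only logarithms in the end.

\subsection{Related work}

\paragraph{Testing and learning Lindbladians.}
The closest work is~\cite{BCS26}, building on~\cite{Cai26}. We take from it the access model, the jump state, and the preparation of that state. Learning algorithms recover the coefficients of local or arbitrary generators~\cite{ACG26,CY26,RIG26}, and~\cite{SLPH26} studies discrimination between two given generators. Nuisance parameters in error-corrected Hamiltonian estimation are studied through Fisher information in~\cite{HYJS26}. In our problem the Hamiltonian is itself the nuisance.

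\paragraph{Channel certification.}
Testing equality to a known unitary in diamond norm takes $\Theta(d/\eps)$ coherent queries~\cite{CWZ26}. That lower bound comes from the faulty-oracle argument of Regev and Schiff~\cite{RS08}, which we adapt for our linear lower bound. For certifying the depolarizing channel, a hidden input direction gives lower bounds quadratic in the input dimension against incoherent testers~\cite{FFGO23} and nonadaptive coherent testers~\cite{GJD26}. The adaptive coherent bounds of~\cite{RAS24,GJD26} are at most linear in the input dimension. All of these count uses of a fixed channel. Our tester may also subdivide the evolution arbitrarily, and Theorem~\ref{thm:main2} shows that a hidden direction alone no longer forces quadratic time.

\paragraph{State estimation.}
The measurement in Lemma~\ref{lem:wishart} is a Gaussian form of the quasi-purification estimator of Pelecanos, Spilecki, Tang and Wright~\cite{PSTW25}, which rests on the random purification channel~\cite{TWZ25}. The same authors prove sub-gamma tails for the full-rank estimator~\cite{PSTW26}. We need tails for a truncated rank, and we include a direct proof.

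\paragraph{Other techniques.}
Purifying a random oracle and reading it in the Fourier basis is Zhandry's idea~\cite{Zha19}. A continuous-time progress function is used for Hamiltonian testing in~\cite{ELZ26}. Trace exponentials are the usual tool for matrix martingales~\cite{Tro11}. The operators of Section~\ref{sec:record} are transfer matrices of the Gaudin model, in the matrix-derivative form of~\cite{ALTZ14}. Their commutativity is known, and we reprove the case we use. The calibrated tester combines the controlled-swap construction of~\cite{NSM15}, classical shadows~\cite{HKP20}, Oja's iteration~\cite{Oja82}, and an eigenvalue bound of Kahan~\cite{Kah75}.

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes notation and compares the three measures. Section~\ref{sec:model} describes the testing model. Section~\ref{sec:cal} treats calibrated Hamiltonians. Section~\ref{sec:record} proves the operator inequality, and Section~\ref{sec:unknown} treats unknown Hamiltonians.

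\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Let $\cH=\mathbb C^d$ with $d=2^n$ and $n\ge1$. Schatten norms are written $\norm{\cdot}_p$, and $\norm{\cdot}$ is the norm of a vector. We write $X\preceq Y$ if $Y-X$ is positive semidefinite, and $\re X=(X+X^\dagger)/2$. Scalars stand for multiples of the identity, and identity tensor factors are omitted. All implicit constants are absolute. The notation $\widetilde\Theta$ hides powers of $\log(2d\eps_2/\delta)$.

Let $\ket\Phi$ be the normalized maximally entangled vector of the system $\mathsf S$ and a reference $\mathsf R$, and let $\opket X=(X\otimes I)\ket\Phi$. For $S\succeq0$, define
\[
 \omega(S)=e^{-\Tr S}\bigoplus_{N\ge0}\frac{S^{\otimes N}}{N!}.
\]
This state consists of a Poisson number of copies of $S/\Tr S$, with mean $\Tr S$.

\subsection{Lindbladian dynamics}

For $\cL$ as in~\eqref{eq:lindblad}, let $\cE_t=e^{t\cL}$. The \emph{jump block} is $C=\sum_a\opket{L_a}\opbra{L_a}$. Its trace $\Gamma=\Tr(A)/d$ is the average jump rate, and $C/\Gamma$ is the jump state. Direct calculation gives~\cite[Section~2.3]{BCS26}
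\begin{equation}\label{eq:choi}
 (\cL\otimes\mathrm{Id})(\ket\Phi\bra\Phi)
 =C-\opket{A/2+iH}\bra\Phi-\ket\Phi\opbra{A/2+iH},
 \quad C\ket\Phi=0,\quad \Tr_{\mathsf S}C=\frac{A^{\mathsf T}}d .
\end{equation}

Both lower bounds use the following family. Write $\cH=\mathbb C\ket g\oplus\cV$, where $\cV$ has dimension $D=d-1$ and orthonormal basis $\ket1,\dots,\ket D$. Let $H=H^\dagger$ and $A\succeq0$ be operators on $\cV$, extended by zero on $\ket g$. The \emph{decay generator} with data $(H,A)$ has the traceless jump operators $L_j=\ket g\bra jA^{1/2}$, so that
\[
 \cL(\rho)=-i[H,\rho]+\Tr(A\rho)\ket g\bra g-\tfrac12\{A,\rho\}.
\]

\subsection{Dissipative strength}

\begin{lemma}[Variational formula]\label{lem:variational}
Every Lindblad generator satisfies
\begin{equation}\label{eq:variational}
 \norm{\cL}_\diamond=2\max_{\norm X_1\le1}
 \Bigl[\re\bigl(\Tr((A+2iH)X)\,\overline{\Tr X}\bigr)-\sum_a\abs{\Tr(L_aX)}^2\Bigr].
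\end{equation}
Consequently $\srate/4\le\sdist\le s_\diamond\le\srate$. For a decay generator, all three measures equal $2\norm A_\infty$.
\end{lemma}

\begin{proof}
The map $\cL$ preserves Hermiticity, so its diamond norm is the maximum of $\norm Y_1$ over $Y=(\cL\otimes\mathrm{Id})(\ket\psi\bra\psi)$ with $\norm\psi=1$. Such a $Y$ is traceless, and its compression to $\psi^\perp$ is positive semidefinite. Hence it has at most one negative eigenvalue, and $\norm Y_1=2\max_{\norm\phi=1}(-\bra\phi Y\ket\phi)$.

For $X=\Tr_{\mathsf R}\ket\psi\bra\phi$, the number $-\bra\phi Y\ket\phi$ is the bracket in~\eqref{eq:variational}. Every such $X$ has $\norm X_1\le1$, and the singular value decomposition shows that every $X$ with $\norm X_1=1$ occurs. The bracket is homogeneous of degree two, so~\eqref{eq:variational} follows.

Setting $H=0$ gives $s_\diamond\le2\norm A_\infty$, and $\sdist\le s_\diamond$ holds by definition. Let $v$ be a unit top eigenvector of $A$ and take $X=\frac12(vv^\dagger+I/d)$. For any Hamiltonian, the first term of the bracket is $\Tr(AX)\ge\norm A_\infty/2$. The jump operators are traceless, so the sum equals $\frac14\sum_a\abs{v^\dagger L_av}^2\le\norm A_\infty/4$. Thus $\sdist\ge\norm A_\infty/2$. For a decay generator, take $X=vv^\dagger$ with $v\in\cV$ instead. The sum then vanishes, and $\sdist\ge2\norm A_\infty$.
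\end{proof}

\section{Testing framework}\label{sec:model}

Fix $s\in\{\srate,s_\diamond,\sdist\}$. The tester knows $n,h,\Lambda$ and $0\le\eps_1<\eps_2$. The unknown generator is time independent and satisfies $\norm\cL_\diamond\le\Lambda$ and $\norm H_\infty\le h$. With probability at least $2/3$, the tester must answer YES if $s\le\eps_1$ and NO if $s\ge\eps_2$.

The access model is that of~\cite[Section~3]{BCS26}. A call applies $\cE_t$, for a classically chosen $t\ge0$, to a register that may be entangled with the tester's memory. Arbitrary operations are allowed between calls. The number of calls is bounded by some function of the known parameters. A tester uses total time $T$ if its call durations always sum to at most $T$.

\begin{lemma}[Jump-state sampling, adapted from {\cite[Section~5.1]{BCS26}}]\label{lem:sampling}
In total time $T$ one can prepare $\omega(TC)$, and hence $\omega(TA^{\mathsf T}/d)$, to within any prescribed positive trace distance.
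\end{lemma}

\begin{proof}
Apply $\cE_{T/M}$ to half of $\ket\Phi$, measure the projector onto $\ket\Phi^\perp$, and keep the state on success. By~\eqref{eq:choi}, the unnormalized state kept is $(T/M)C$, up to $O(\Lambda^2T^2/M^2)$ in trace norm for large $M$. So $M$ repetitions give a $\mathrm{Bin}(M,\Gamma T/M)$ number of copies of $C/\Gamma$, up to an error $O(\Lambda^2T^2/M)$. This binomial law is within $\Gamma^2T^2/M$ of the Poisson law, and $\Gamma\le\Lambda$. Take $M$ large. Discarding the system halves gives the second state.
\end{proof}

We absorb this arbitrarily small error into the failure probability from now on.

\paragraph{Trajectories.}
For the lower bounds we put a tester of total time $T$ in a standard form. Round each duration down to a multiple of a small $\tau$ dividing $T$. This changes each call by at most $\Lambda\tau$, so for small $\tau$ the success probability stays above $0.65$. Now split the calls into steps of length $\tau$, run parallel calls one after another, add dummy calls, and purify everything else. The tester becomes a fixed sequence of isometries on system and memory, which we call \emph{controls}. They are applied at times $0,\tau,\dots,T$ to a fixed pure state, while the system evolves under $\cL$. A final projector $E$ gives the answer NO.

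Suppose that $\cL$ is a decay generator. A \emph{trajectory} up to time $t$ is a list $\bt=(t_1<\dots<t_N)$ of times in $(0,t)$. We write $\int d\bt$ for the sum over $N\ge0$ of the integrals over such lists. For any operator $Z$ on $\cV$, define a vector
\[
 \chi_t(\bt;Z)\in\cH\otimes(\text{memory})\otimes\cV^{\otimes N}
\]
as follows. Apply the controls at their times, and let the system evolve by $\dot\chi=-iZ\chi$ between events. At time $t_j$, apply the map that annihilates $\ket g$ and sends $v\in\cV$ to $\ket g\otimes v$, where $v$ is placed in a new copy of $\cV$ called \emph{site $j$}. The $N$ sites form the \emph{jump record}. The Dyson expansion of $e^{t\cL}$ in its jump term gives
\begin{equation}\label{eq:trajectory}
 \Pr[\mathrm{NO}]=\int\bra{\chi_T(\bt;Z)}E\otimes A^{\otimes N}\ket{\chi_T(\bt;Z)}\,d\bt,
 \qquad Z=H-\tfrac i2A .
\end{equation}
With $E$ replaced by $I$, the integral equals $1$ at every time. At most one jump can occur between consecutive controls, so only finitely many $N$ contribute. The vector $\chi_t(\bt;Z)$ is an entire function of $Z$. For Hermitian $H,X$ and $r\ge0$,
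\begin{equation}\label{eq:growth}
 \norm{\chi_t(\bt;H-\tfrac i2X)}^2\le e^{rt}\qquad\text{whenever } X\succeq-r .
\end{equation}

\section{Testing with a calibrated Hamiltonian}\label{sec:cal}

\subsection{Time upper bound}

The tester is built from the following sampling procedure, which works for every dissipator.

\begin{lemma}[Matrix--vector sampling]\label{lem:matvec}
Let $t>0$ and $\zeta>0$. There is a procedure of total time $t$ that takes a classical description of a unit vector $v\in\mathbb C^d$ and returns a random vector $y$ with
\[
 \E y=Kv,\qquad \E\abs{w^\dagger(y-Kv)}^2\le12\quad\text{for every unit vector }w .
\]
The matrix $K$ does not depend on $v$. It satisfies $\norm K_\infty\le1$ and $\norm{K-e^{-t(A+\Gamma)/2}}_\infty\le2th+\zeta$.
\end{lemma}

\begin{proof}
Prepare a control qubit and a data register in the state $(\ket0\ket e+\ket1\ket v)/\sqrt2$, where $e$ is a fixed unit vector. Repeat the following step $t/\tau$ times. Prepare a fresh register in the state $I/d$, swap it with the data register if the control is $1$, apply $\cE_\tau$ to it, repeat the controlled swap, and discard it.

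If $\cE_\tau$ has Kraus operators $E_k$, one step multiplies the block $\bra1\rho\ket0$ of the state on the left by
\[
 K_\tau=\frac1d\sum_k\overline{\Tr E_k}\,E_k .
\]
Since $\opket{K_\tau}=(\cE_\tau\otimes\mathrm{Id})(\ket\Phi\bra\Phi)\ket\Phi$, equation~\eqref{eq:choi} gives
\[
 K_\tau=I-\tau\Bigl(\frac{A+\Gamma}2+i\Bigl(H-\frac{\Tr H}d\Bigr)\Bigr)+o(\tau),
\]
uniformly over $\norm\cL_\diamond\le\Lambda$. Put $K=K_\tau^{t/\tau}$. For small $\tau$, Duhamel's formula gives the stated distance from $e^{-t(A+\Gamma)/2}$. The final state has $\bra1\rho\ket0=\frac12Kve^\dagger$, which also shows $\norm{Kv}\le1$.

Measure the final state in a random Clifford basis. The resulting classical shadow $\hat\rho$ is unbiased, and $\operatorname{Var}\Tr(O\hat\rho)\le3\Tr O^2$ for Hermitian $O$~\cite{HKP20}. So a matrix element of $\hat\rho$ between two orthonormal vectors has variance at most $3$. Return $y=2\bra1\hat\rho\ket0e$.
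\end{proof}

The matrix $K$ is close to Hermitian but need not be normal. The next lemma is the source of the factor $1/n$ in the condition on $h$.

\begin{lemma}[Nearly Hermitian matrices, after~\cite{Kah75}]\label{lem:kahan}
Every $2^n\times2^n$ matrix $Q$ has an eigenvalue $\mu$ with $\re\mu\ge\lambda_{\max}(\re Q)-n\norm{Q-Q^\dagger}_\infty$.
\end{lemma}

\begin{proof}
In a Schur basis, $Q$ is the diagonal matrix of its eigenvalues plus a strictly upper triangular matrix $U$. The matrix $U$ is also the strictly upper triangular part of $Q-Q^\dagger$. Split the triangle dyadically into $n$ levels. Each level consists of submatrices of $Q-Q^\dagger$ with disjoint rows and disjoint columns. Hence $\norm U_\infty\le n\norm{Q-Q^\dagger}_\infty$, and the claim follows on taking Hermitian parts.
\end{proof}

\begin{algorithm}[ht]
\caption{Testing $\srate$ with a calibrated Hamiltonian}\label{alg:power}
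\begin{algorithmic}[1]
\State Count jump states for time $O(\eps_2/\delta^2)$ to get an estimate $\hat\Gamma$. If $\hat\Gamma>\eps_2$, \Return NO.
\State Set $t=1/\eps_2$, $\eta=\delta/(24\eps_2)$ and $b=\eta-e^{-\eps_1/(4\eps_2)}$.
\State Set $\alpha=c_1\eta/d$ for a small constant $c_1$, and $\varrho=1+2\alpha b+\alpha\eta$.
\State Draw a uniformly random unit vector $x_0\in\mathbb C^d$.
\For{$k=0,\dots,J-1$, where $J=\lceil2\log(10^5d)/(\alpha\eta)\rceil$}
 \State Run Lemma~\ref{lem:matvec} on $x_k/\norm{x_k}$ to get $y_k$ (take $y_k=0$ if $x_k=0$).
 \State Set $x_{k+1}=x_k-\alpha e^{t\hat\Gamma/2}\norm{x_k}y_k$. If $\norm{x_{k+1}}^2>100\varrho^{k+1}$, \Return NO.
\EndFor
\State \Return YES.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Calibrated upper bound]\label{thm:cal-upper}
There is an absolute constant $c_0>0$ with the following property. If $h\le c_0\delta/n$, and either $s=\srate$ or $\eps_2\ge5\eps_1$, then there is a tester with total time $O(nd\eps_2/\delta^2)$.
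\end{theorem}

\begin{proof}
If $\eps_2\ge5\eps_1$, Lemma~\ref{lem:variational} reduces the problem to distinguishing $\srate\le4\eps_1$ from $\srate\ge\eps_2$, and this gap is at least $\delta/5$. So assume $s=\srate$ and run Algorithm~\ref{alg:power}. Its total time is $Jt+O(\eps_2/\delta^2)=O(nd\eps_2/\delta^2)$.

By Lemma~\ref{lem:sampling} and Chebyshev's inequality, the following holds with probability at least $0.99$. If $\Gamma>2\eps_2$ then $\hat\Gamma>\eps_2$, and otherwise $\abs{\hat\Gamma-\Gamma}\le\delta/100$. A YES instance has $\Gamma\le\eps_1/2$, so an answer given in the first line is then correct. Suppose that the algorithm continues.

Put $Q=-e^{t\hat\Gamma/2}K$, so that $\norm Q_\infty\le2$. For small $c_0$ and $\zeta$, the matrix $Q$ is within $\eta/(4n)$ of the Hermitian matrix $-e^{-t(A+\Gamma-\hat\Gamma)/2}$. It follows that
\begin{equation}\label{eq:Q}
 \abs[\big]{\lambda_{\max}(\re Q)+e^{-\srate/(4\eps_2)}}\le\eta,
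 \qquad n\norm{Q-Q^\dagger}_\infty\le\eta .
\end{equation}
The iteration has the form $x_{k+1}=(I+\alpha Q)x_k+\alpha\norm{x_k}\nu_k$. Conditioned on the past, $\nu_k$ has mean zero and variance at most $12e<33$ in every direction. For small $c_1$ we have $\frac12\le\varrho\le1$.

In the YES case,~\eqref{eq:Q} gives $\re Q\preceq b$. Conditioned on the past,
\[
 \E\norm{x_{k+1}}^2\le(1+2\alpha b+4\alpha^2+33d\alpha^2)\norm{x_k}^2\le\varrho\norm{x_k}^2 .
\]
So $\norm{x_k}^2/\varrho^k$ is a nonnegative supermartingale starting at $1$. It ever exceeds $100$ with probability at most $0.01$.

In the NO case, use $e^{-\eps_1/(4\eps_2)}-e^{-1/4}\ge4\eta$. By~\eqref{eq:Q} and Lemma~\ref{lem:kahan}, there are a unit vector $w$ and a number $\mu$ with $w^\dagger Q=\mu w^\dagger$ and $\re\mu\ge b+\eta$. Hence $\abs{1+\alpha\mu}^2\ge\varrho(1+\alpha\eta)$. The sequence
\[
 M_k=\frac{w^\dagger x_k}{(1+\alpha\mu)^k},
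\]
frozen when the algorithm answers NO, is a martingale. Until that moment $\norm{x_k}^2\le100\varrho^k$, so
\[
 \E\abs{M_J-M_0}^2\le O(\alpha^2)\sum_{k\ge0}(1+\alpha\eta)^{-k}=O(\alpha/\eta)=O(c_1/d).
\]
Also $\abs{M_0}^2\ge1/(100d)$ with probability at least $0.99$. For small $c_1$, we conclude that $\abs{M_J}^2\ge1/(400d)$ with probability at least $0.98$. But if the algorithm answers YES, then $\abs{M_J}^2\le100(1+\alpha\eta)^{-J}\le1/(1000d)$. So it answers NO with probability at least $0.98$.
\end{proof}

\subsection{Time lower bound}

The next proof follows the method of~\cite{RS08}, modified to allow a background decay rate.

\begin{theorem}[Linear lower bound]\label{thm:cal-lower}
Let $h\ge0$ and $\Lambda\ge\eps_2$. For each of the three measures, every tester needs total time $\Omega(d\eps_2/\delta^2)$.
\end{theorem}

\begin{proof}
Let $a_i=\eps_i/2$ and $P_j=\ket j\bra j$. Consider the decay generators with $H=0$ and
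\[
 A_0=a_1I,\qquad A_j=a_1I+(a_2-a_1)P_j\quad(1\le j\le D).
\]
The first is a YES instance and the others are NO instances. Let $\nu=(\sqrt{a_2}-\sqrt{a_1})^2\le a_2-a_1$. Define square-integrable functions of the trajectory by
\[
 \Psi_0=(A_0^{1/2})^{\otimes N}\chi_t(\bt;-\tfrac i2A_0),\qquad
 \Psi_j=\bigl((A_j-\nu P_j)^{1/2}\bigr)^{\otimes N}\chi_t(\bt;-\tfrac i2A_j).
\]
Controls preserve their inner products. Between controls, differentiating the damping and the range of the last jump time gives
\[
 \frac d{dt}\norm{\Psi_j}^2=-\nu\norm{P_j\Psi_j}^2,\qquad
 \frac d{dt}\langle\Psi_0,\Psi_j\rangle=-\nu'\langle\Psi_0,P_j\Psi_j\rangle,
\]
where $P_j$ acts on the system and
\[
 \nu'=\frac{a_1+a_2}2-\sqrt{a_1(a_2-\nu)}=\frac{\nu+(\sqrt{a_2-\nu}-\sqrt{a_1})^2}2\in[0,\nu].
\]
Since $\norm{\Psi_0}=1$ at all times,
\[
 \frac d{dt}\norm{\Psi_0-\Psi_j}^2
 \le-\nu\norm{P_j\Psi_j}^2+2\nu\norm{P_j\Psi_0}\norm{P_j\Psi_j}
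 \le\nu\norm{P_j\Psi_0}^2 .
\]
Summing over $j$ shows that, at time $T$, some $j$ has $\norm{\Psi_0-\Psi_j}^2\le\nu T/D$.

On the other hand, $\norm{(I-E)\Psi_0}^2\ge0.65$. Since $(A_j-\nu P_j)^{\otimes N}\preceq A_j^{\otimes N}$, the number $\norm{(I-E)\Psi_j}^2$ is at most the probability of YES under $A_j$, which is at most $0.35$. Hence $\norm{\Psi_0-\Psi_j}\ge1/5$ and $T\ge D/(25\nu)$. Finally, $1/\nu\ge2\eps_2/\delta^2$.
\end{proof}

\section{Operators on the jump record}\label{sec:record}

This section is purely algebraic. It supplies the tools for the quadratic lower bound.

\subsection{Matrix derivatives}

Let $\xi$ range over the Hermitian operators on $\cV$. Fix a Hilbert--Schmidt orthonormal basis $\{e_\alpha\}$ of these operators, and let $\partial_\alpha$ be the derivative in the direction $e_\alpha$. A site is a copy of $\cV$, and $X_j$ denotes $X$ acting on site $j$. For a smooth operator-valued function $F(\xi)$ that acts trivially on site $j$, define
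\[
 \nabla_jF=\sum_\alpha(\partial_\alpha F)\otimes(e_\alpha)_j .
\]
For a set $B$ of such sites, put
\[
 \nabla_B=\prod_{j\in B}\nabla_j,\qquad \cN_B=\prod_{j\in B}(1+\nabla_j).
\]
We write $[N]=\{1,\dots,N\}$. The basic example is
\begin{equation}\label{eq:basic}
 \cN_{[N]}\,e^{\Tr(X\xi)}=e^{\Tr(X\xi)}(I+X)^{\otimes N}.
\end{equation}
These operations preserve Hermiticity. The Leibniz rule gives
\[
 (1+\nabla_j)(FG)=\bigl((1+\nabla_j)F\bigr)\bigl((1+\nabla_j)G\bigr)-(\nabla_jF)(\nabla_jG),
\]
and applying this to one site after another gives
\begin{equation}\label{eq:wick}
 \cN_B(FG)=\sum_{S\subseteq B}(-1)^{\abs S}\,(\cN_{B\setminus S}\nabla_SF)\,(\cN_{B\setminus S}\nabla_SG).
\end{equation}

Fix $z>0$. From now on, $\E_u$ denotes expectation over a centered complex Gaussian vector $u\in\cV$ with covariance $I/z$. For $\xi\prec z$ we have
\begin{equation}\label{eq:gaussian}
 \E_ue^{u^\dagger\xi u}=\det(I-\xi/z)^{-1},
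\end{equation}
and reweighting by $e^{u^\dagger\xi u}$ changes the covariance of $u$ to $(z-\xi)^{-1}$.

\begin{lemma}[Commutation, a special case of~\cite{ALTZ14}]\label{lem:commute}
Let $F(\xi)$ be a constant multiple of $\det(I-\xi/z)^{-1}$. Let $G$ be a smooth scalar function on $\{\xi\prec z\}$ that is invariant under unitary conjugation. Then $\cN_{[N]}F$ and $\cN_{[N]}G$ commute at every $\xi\prec z$.
\end{lemma}

\begin{proof}
We show by induction on $N$ that $\prod_j(x_j+\nabla_j)F$ and $\prod_j(x_j+\nabla_j)G$ commute for all real $x_1,\dots,x_N$. Let $U$ and $W$ be the same expressions with the factor for site $j$ omitted. By induction, $[U,W]=0$ identically in $\xi$, so $[\nabla_jU,W]+[U,\nabla_jW]=0$. The commutator in question therefore equals $[\nabla_jU,\nabla_jW]$, which does not depend on $x_j$. This holds for every $j$, so we may set all $x_j=0$.

By the formula for Gaussian moments, $\nabla_{[N]}F=F\cdot((z-\xi)^{-1})^{\otimes N}\sum_\pi\pi$, where $\pi$ runs over permutations of the sites. The operator $\nabla_{[N]}G$ commutes with permutations, since partial derivatives commute. By invariance, it also commutes with $V^{\otimes N}$ for every unitary $V$ that commutes with $\xi$. Taking $V=(z-\xi)^{ir}$ for all real $r$ shows that it commutes with $((z-\xi)^{-1})^{\otimes N}$.
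\end{proof}

\subsection{Domination by a trace exponential}

For a Hermitian matrix $\xi$ and $0\le s\le\kappa$, one has $e^{-sz}(e^{s\xi})^2\preceq1+e^{-\kappa z}\Tr e^{2\kappa\xi}$. We need this inequality with $\cN_B$ inserted on both sides. The map $\cN_B$ is neither positive nor multiplicative. However,~\eqref{eq:wick} suggests that it is nearly multiplicative on exponentials when $\kappa^2\abs B$ is small. The difficulty is to make the error relative, uniformly in $\xi$ and in the state.

Fix an integer $m\ge1$ and set
\begin{equation}\label{eq:kappa}
 \kappa=\frac1{\sqrt{32m\log_2(2m)}},\qquad
 \epsilon=(1+2\kappa^2)^m-1\le4m\kappa^2=\frac1{8\log_2(2m)} .
\end{equation}
Let $\Omega$ be a nonempty set of at most $m$ sites. For nonempty $I\subseteq\Omega$ and $\bs\in[0,\infty)^I$, put $\abs\bs=\sum_as_a$ and
\[
 F_\bs(\xi)=\bigotimes_{a\in I}(e^{s_a\xi})_a,\qquad M_I(\bs)=\cN_{\Omega\setminus I}F_\bs .
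\]
For a state $\rho$ on $\Omega$, write $\norm X_\rho^2=\Tr(\rho X^\dagger X)$.

\begin{lemma}[Approximate H\"older inequality]\label{lem:holder}
Fix $\xi$ and $\rho$, and let $\beta$ be the maximum of $2^{-\abs I}\norm{M_I(\bs)}_\rho^2$ over nonempty $I\subseteq\Omega$ and $\abs\bs\le\kappa$. Then, whenever $\abs\bs,\abs\br\le\kappa$,
\begin{equation}\label{eq:almost}
 \abs[\big]{\Tr\bigl(\rho M_I(\bs+\br)\bigr)-\Tr\bigl(\rho M_I(\bs)M_I(\br)\bigr)}\le2^{\abs I}\epsilon\beta .
\end{equation}
Moreover,
\begin{equation}\label{eq:holder}
 \beta\le1+2\max_{I\subseteq\Omega,\ a\in I}2^{-\abs I}\norm[\big]{\cN_{\Omega\setminus I}(e^{\kappa\xi})_a}_\rho^2 .
\end{equation}
\end{lemma}

\begin{proof}
The operator $\sum_\alpha(e_\alpha)_a(e_\alpha)_j$ is the swap $(a\,j)$. Duhamel's formula therefore gives
\[
 \nabla_j(e^{s\xi})_a=\int_0^s(a\,j)\,(e^{(s-r)\xi})_j\,(e^{r\xi})_a\,dr .
\]
Iterating, for $S\subseteq\Omega\setminus I$ the function $\nabla_SF_\bs$ is an integral of functions $\pi F_{\bs'}$ against a positive measure of mass $\abs\bs^{\abs S}$. Here $\pi$ permutes $I\cup S$, and $\bs'\in[0,\infty)^{I\cup S}$ has $\abs{\bs'}=\abs\bs$. Multiplying on the left by $\pi$ does not change $\norm\cdot_\rho$, so
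\[
 \norm{\cN_{\Omega\setminus(I\cup S)}\nabla_SF_\bs}_\rho\le\kappa^{\abs S}\bigl(2^{\abs I+\abs S}\beta\bigr)^{1/2}.
\]
Apply~\eqref{eq:wick} to $F_{\bs+\br}=F_\bs F_\br$. The term $S=\varnothing$ is $M_I(\bs)M_I(\br)$. All the factors are Hermitian, so by Cauchy--Schwarz each other term has expectation at most $(2\kappa^2)^{\abs S}2^{\abs I}\beta$ in absolute value. Summing over $S\ne\varnothing$ proves~\eqref{eq:almost}.

Now fix $I$, and put $g(\bs)=\norm{M_I(\bs)}_\rho^2$ and $\epsilon'=2^{\abs I}\epsilon\beta$. Two applications of~\eqref{eq:almost}, followed by Cauchy--Schwarz, give
\[
 g\Bigl(\frac{\bs+\br}2\Bigr)\le\Tr\bigl(\rho M_I(\bs+\br)\bigr)+\epsilon'\le\frac{g(\bs)+g(\br)}2+2\epsilon' .
\]
So $g$ is approximately convex on the simplex $\{\abs\bs\le\kappa\}$, and we use a halving argument of Hyers--Ulam type~\cite{HU52}. Let $g_k$ be the maximum of $g$ over convex combinations of at most $k$ vertices. In such a combination, the $\lceil k/2\rceil$ heaviest vertices carry at least half of the weight. The point is therefore the midpoint of a combination of those vertices and a combination of at most $k$ vertices. Hence $g_k\le\frac12(g_{\lceil k/2\rceil}+g_k)+2\epsilon'$, that is, $g_k\le g_{\lceil k/2\rceil}+4\epsilon'$.

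The simplex has at most $m+1$ vertices, and $\lceil\log_2(m+1)\rceil\le\log_2(2m)$. Thus
\[
 2^{-\abs I}\max g\le2^{-\abs I}g_1+4\epsilon\beta\log_2(2m)\le2^{-\abs I}g_1+\beta/2 .
\]
At the origin $g=1$. At the other vertices, $g=\norm{\cN_{\Omega\setminus I}(e^{\kappa\xi})_a}_\rho^2$ for some $a\in I$. Maximizing over $I$ and rearranging proves~\eqref{eq:holder}.
\end{proof}

\begin{lemma}[Domination]\label{lem:domination}
Let $q(\xi)=\Tr e^{2\kappa\xi}+m$. At every Hermitian $\xi$, we have $\cN_Bq\succeq0$ whenever $\abs B\le m$. If $\abs B<m$, site $0$ is not in $B$, and $0\le s\le\kappa$, then
\begin{equation}\label{eq:domination}
 e^{-sz}\bigl(\cN_B(e^{s\xi})_0\bigr)^2\preceq\cN_By,
 \qquad\text{where}\quad y=2+\frac{4mD^2}\kappa e^{-\kappa z}q .
\end{equation}
\end{lemma}

\begin{proof}
Let $p\le m$, and let $\rho$ be a permutation-invariant state on the sites $[p]$. Put
\[
 w_k=\norm[\big]{\cN_{[k-1]}(e^{\kappa\xi})_k}_\rho^2\qquad(1\le k\le p).
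\]
Apply Lemma~\ref{lem:holder} with $\Omega=[k]$, and call the resulting maximum $\beta_k$. By permutation invariance,~\eqref{eq:holder} gives $\beta_k\le1+2\sum_{i=1}^k2^{-i}w_{k-i+1}$. Hence $\sum_k\beta_k\le p+2\sum_kw_k$. Taking $I=\{k\}$ in~\eqref{eq:almost} gives
\[
 \Tr\bigl(\rho\,\cN_{[k-1]}(e^{2\kappa\xi})_k\bigr)\ge w_k-2\epsilon\beta_k .
\]
Since $\epsilon\le1/8$, these expectations sum to at least $\frac12\sum_kw_k-p/4$. Adding the sites one at a time gives the identity
\[
 \cN_{[p]}\Tr e^{2\kappa\xi}=\Tr e^{2\kappa\xi}+2\kappa\sum_{k=1}^p\cN_{[k-1]}(e^{2\kappa\xi})_k .
\]
Since $\kappa p/2\le m$, we conclude that
\begin{equation}\label{eq:sumw}
 \Tr\bigl(\rho\,\cN_{[p]}q\bigr)\ge\kappa\sum_{k=1}^pw_k .
\end{equation}
The operator $\cN_{[p]}q$ commutes with permutations, so this proves that it is positive semidefinite.

For~\eqref{eq:domination}, let $\Omega=B\cup\{0\}$ and $p=\abs\Omega$. Both sides commute with permutations of $B$, so it suffices to compare their expectations in a state $\rho$ invariant under those permutations. The full symmetrization $\bar\rho$ is an average of $p$ conjugates of $\rho$, one of which is $\rho$. Therefore $\rho\preceq p\bar\rho$. Applying~\eqref{eq:sumw} to $\bar\rho$ gives, for all $a\in I\subseteq\Omega$,
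\[
 \norm[\big]{\cN_{\Omega\setminus I}(e^{\kappa\xi})_a}_\rho^2
 \le\frac p\kappa\Tr(\bar\rho\,\cN_\Omega q)
 \le\frac m\kappa\Tr(\rho\,\cN_\Omega q).
\]
Now use~\eqref{eq:holder} at the point $\xi-z/2$. This shift multiplies $M_I(\bs)$ by $e^{-\abs\bs z/2}$, so
\[
 \tfrac12e^{-sz}\norm[\big]{\cN_B(e^{s\xi})_0}_\rho^2\le1+\frac m\kappa e^{-\kappa z}\Tr(\rho\,\cN_\Omega q).
\]
It remains to remove site $0$ from the right side. Every $X\succeq0$ satisfies $X\preceq D\,\Tr_0X$, as one sees by averaging over the $D^2$ Weyl unitaries on site $0$. Also
\[
 \Tr_0\cN_\Omega q=\cN_B\bigl(Dq+2\kappa(q-m)\bigr)\preceq2D\,\cN_Bq .
\]
Hence $\cN_\Omega q\preceq2D^2\cN_Bq$, and~\eqref{eq:domination} follows.
\end{proof}

\section{Testing with an unknown Hamiltonian}\label{sec:unknown}

\subsection{Time upper bound}

We use the following standard description of weak Schur sampling; see~\cite{OW16}. On $N$ copies of a state, it returns a Young diagram $\lambda$ distributed as the Robinson--Schensted--Knuth shape of a word of $N$ independent letters drawn from the spectrum. The first row $\lambda_1$ is the length of a longest weakly increasing subsequence of the word. The number of rows is the length of a longest strictly decreasing subsequence.

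Apply this to $\omega(S)$, where $S$ acts in dimension $d'$. The expected numbers of the two kinds of subsequence of length $k$ are at most $\norm S_\infty^k\binom{d'+k-1}k/k!$ and $(\Tr S)^k/(k!)^2$. Therefore
\begin{equation}\label{eq:rsk}
 \Pr[\lambda_1\ge k]\le\Bigl(\frac{e^2\norm S_\infty(d'+k)}{k^2}\Bigr)^k,\qquad
 \Pr[\lambda\text{ has at least }k\text{ rows}]\le\Bigl(\frac{e^2\Tr S}{k^2}\Bigr)^k .
\end{equation}

\begin{lemma}[Coarse test]\label{lem:coarse}
Let $b>0$ and $0\le a\le b/100$. One can distinguish $\norm A_\infty\le a$ from $\norm A_\infty\ge b$ with probability at least $0.99$ in total time $O(d/b+d^2a/b^2)$.
\end{lemma}

\begin{proof}
Let $T$ be a large constant times $d/b+d^2a/b^2$, and let $k=\lceil Tb/(2d)\rceil$. Apply weak Schur sampling to $\omega(TA^{\mathsf T}/d)$, and report the second case if $\lambda_1\ge k$. In the first case,~\eqref{eq:rsk} bounds the error probability by $4^{-k}$. In the second case, $\lambda_1$ is at least the number of occurrences of the most likely letter. This number is Poisson with mean at least $Tb/d$, and Chebyshev's inequality applies.
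\end{proof}

\begin{lemma}[Estimation in every direction]\label{lem:wishart}
For every integer $r\ge1$ there is a measurement with the following properties for all $S\succeq0$. On $\omega(S)$ it aborts with probability at most $(e^2\Tr S/r^2)^r$, and otherwise it returns a Hermitian matrix $\hat S$. For every vector $x$ with $\norm x\le2$ and every $\ell\ge1$, with probability at least $1-2e^{-\ell}$ it either aborts or satisfies
\[
 \abs{x^\dagger(\hat S-S)x}=O\Bigl(\sqrt{(r+x^\dagger Sx)\,\ell}+\ell\Bigr).
\]
\end{lemma}

\begin{proof}
Let $G$ have $r$ independent standard complex Gaussian columns, let $\gamma$ be its law, and put $W=GG^\dagger$. Then
\[
 O_N=\int W^{\otimes N}\,d\gamma=\sum_\pi r^{\#\mathrm{cycles}(\pi)}\,\pi .
\]
This operator acts on the Schur--Weyl block $\lambda$ as the scalar $\prod_{(i,j)\in\lambda}(r+j-i)$. The scalar is positive if $\lambda$ has at most $r$ rows, and zero otherwise. Measure $N$, and then use the POVM with density $O_N^+W^{\otimes N}d\gamma$, where $O_N^+$ is the pseudoinverse. The remaining outcome, the kernel of $O_N$, means abort. Its probability is bounded by~\eqref{eq:rsk}. Otherwise return $\hat S=W-r$.

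By scaling we may assume $\norm x=1$. Let $\abs t\le1/2$ and $\Sigma=I+\frac t{1-t}xx^\dagger$. Reweighting $\gamma$ by $e^{tx^\dagger Wx}$ changes the covariance of each column to $\Sigma$, so
\[
 \int e^{tx^\dagger Wx}\,W^{\otimes N}\,d\gamma=(1-t)^{-r}\,\Sigma^{\otimes N}O_N .
\]
The projector $O_N^+O_N$ commutes with tensor powers, so $\Tr(O_N^+O_NS^{\otimes N}\Sigma^{\otimes N})\le(\Tr S\Sigma)^N$. Summing over $N$ gives
\[
 \E\bigl[e^{tx^\dagger Wx}\mathbf 1\{\text{no abort}\}\bigr]
 \le(1-t)^{-r}\exp\Bigl(\frac{t\,x^\dagger Sx}{1-t}\Bigr)
 \le\exp\bigl((t+2t^2)(r+x^\dagger Sx)\bigr).
\]
The Chernoff bound, for both signs of $t$, completes the proof.
\end{proof}

\begin{theorem}[Time upper bound]\label{thm:upper}
For each of the three measures and all $h,\Lambda$, there is a tester with total time $O((d\eps_2+d^2\eps_1)/\delta^2)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:variational}, YES instances have $\norm A_\infty\le2\eps_1$ and NO instances have $\norm A_\infty\ge\eps_2/2$. If $\eps_2\ge400\eps_1$, Lemma~\ref{lem:coarse} already proves the theorem.

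Otherwise we may spend time $O(d^2\eps_2/\delta^2)$. Run Lemma~\ref{lem:coarse} with $a=2\eps_2$ and $b=200\eps_2$, and answer NO if it reports the second case. It remains to handle generators with $\Gamma\le\norm A_\infty\le200\eps_2$. Let $T$ be a large constant times $d^2\eps_2/\delta^2$, and let $r=\lceil100\sqrt{\eps_2T}\rceil$. Apply Lemma~\ref{lem:wishart} to $\omega(TC)$ and, in a second run, to $\omega(TA^{\mathsf T}/d)$. Each run aborts with probability at most $4^{-r}$. Rescale and transpose as needed to obtain estimates $\hat C$ and $\hat A$. Let
\[
 \Delta_C=d\,\max\abs{x^\dagger(\hat C-C)x'},
\]
where the maximum is over unit product vectors $x,x'\in\mathbb C^d\otimes\mathbb C^d$.

The expression $x^\dagger(\hat C-C)x'$ is real-linear in each of four unit vectors of $\mathbb C^d$. Restricting each of them to a $\frac18$-net, of size $e^{O(d)}$, therefore loses at most a factor $2$. By polarization, it suffices to control the quadratic form at the vectors $x+i^jx'$. A unit product vector $x=v\otimes w$ satisfies
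\[
 x^\dagger Cx\le w^\dagger(\Tr_{\mathsf S}C)w\le\norm A_\infty/d,
\]
so the form of $TC$ is $O(\eps_2T/d)$ at each vector $x+i^jx'$. Lemma~\ref{lem:wishart} with $\ell=O(d)$ and a union bound now control $\Delta_C$. The same argument with a single net controls $\hat A$. With probability at least $0.9$,
\[
 \Delta_C+\norm{\hat A-A}_\infty
 =\frac dT\,O\Bigl(\sqrt{rd+\eps_2T}+d\Bigr)
 =O\Bigl(d\sqrt{\frac{\eps_2}T}+\frac{d^2}T\Bigr)\le\frac\delta8,
\]
where we used $rd=O(d^2+\eps_2T)$.

The sum in~\eqref{eq:variational} equals $d\,x^\dagger Cx$ with $x=\sqrt d\,\opket{X^\dagger}$. When $\norm X_1\le1$, the singular value decomposition places this $x$ in the convex hull of the unit product vectors. So replacing $(A,C)$ by $(\hat A,\hat C)$ changes the right side of~\eqref{eq:variational} by at most $\delta/4$, simultaneously for all Hamiltonians. Setting the Hamiltonian to zero estimates $s_\diamond$. Taking the infimum over Hamiltonians estimates $\sdist$. The number $2\norm{\hat A}_\infty$ estimates $\srate$. Each estimate has error at most $\delta/4$, and we compare it with $(\eps_1+\eps_2)/2$.
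\end{proof}

\subsection{Time lower bound}

Until the proof of Theorem~\ref{thm:lower}, we use units in which the background decay rate is $1$. Fix $z>0$, an integer $m\ge1$, and a tester of total time $T$ in the standard form of Section~\ref{sec:model}.

We \emph{cap} the tester at $m$ jumps. On a trajectory that reaches its $m$th jump, all later controls are skipped, so that the system stays in $\ket g$, and the answer is NO. Equations~\eqref{eq:trajectory} and~\eqref{eq:growth} still hold, now with $N\le m$ and with $E$ replaced by $I$ when $N=m$. Capping never decreases the probability of NO. When $A=I$, the expected number of jumps is at most $T$, so capping increases that probability by at most $T/m$.

\paragraph{The two priors.}
Let $f(\xi)$ be a smooth scalar function with $\int\abs f^2=1$, supported in $\{\norm\xi_\infty\le z/8\}$. For Hermitian $H$ and $X$, define
\[
 \hat f(H)=(2\pi)^{-D^2/2}\int f(\xi)\,e^{i\Tr(H\xi)}\,d\xi,\qquad f_X(\xi)=e^{\Tr(X\xi)/2}f(\xi).
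\]
We compare two random decay generators.
\begin{itemize}
\item \emph{Null prior.} Take $A=I$, and draw $H$ with density $\abs{\hat f}^2$.
\item \emph{Spiked prior.} Take $A=I+uu^\dagger$, and draw $(u,H)$ with density $\abs{\widehat{f_{uu^\dagger}}(H)}^2/c_f$ relative to the product of the Gaussian law of $u$ and Lebesgue measure.
\end{itemize}
By Plancherel's theorem and~\eqref{eq:gaussian}, the normalization is $c_f=\int\abs f^2\det(I-\xi/z)^{-1}d\xi$. Let $p_0$ and $p_1$ be the probabilities that the capped tester answers NO under the two priors.

Define the transformed amplitudes of the null case by
\[
 \psi_t(\bt;\xi)=(2\pi)^{-D^2/2}\int\hat f(H)\,\chi_t(\bt;H-\tfrac i2I)\,e^{-i\Tr(H\xi)}\,dH .
\]
An \emph{observable} is a family $\sO=(\sO_N)_{N\le m}$, where $\sO_N(\xi)$ is a Hermitian operator on $N$ sites that depends smoothly on $\xi\prec z$. Its mean at time $t$ is
\[
 \avg\sO_t=\iint\bra{\psi_t(\bt;\xi)}\sO_N(\xi)\ket{\psi_t(\bt;\xi)}\,d\xi\,d\bt .
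\]
The next lemma shows that this is well defined. It is a positive functional with $\avg I_t=1$. The \emph{likelihood observable} is
\[
 \sL_N=\cN_{[N]}F,\qquad F(\xi)=c_f^{-1}\,\E_ue^{u^\dagger\xi u}.
\]
By~\eqref{eq:basic}, $\sL_N=c_f^{-1}\E_u[e^{u^\dagger\xi u}(I+uu^\dagger)^{\otimes N}]\succ0$.

\begin{lemma}[Likelihood identity]\label{lem:likelihood}
The function $\psi_t(\bt;\cdot)$ is smooth and supported in $\{-t-z/8\preceq\xi\preceq z/8\}$. Moreover, $\abs{p_1-p_0}\le\avg[\big]{\abs{\sL-1}}_T$.
\end{lemma}

\begin{proof}
The transform $\hat f$ is entire and decays rapidly, uniformly for bounded imaginary part. It satisfies $\hat f(H-\frac i2X)=\widehat{f_X}(H)$. By~\eqref{eq:growth}, $\chi_t$ is bounded for bounded imaginary part. So $\psi_t$ is smooth, and we may shift the contour in its definition from $H$ to $H-\frac i2X$. This shows, for every Hermitian $X$, that
\begin{equation}\label{eq:shift}
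 e^{\Tr(X\xi)/2}\,\psi_t(\bt;\xi)
 \quad\text{has Fourier transform}\quad
 \widehat{f_X}(H)\,\chi_t\bigl(\bt;H-\tfrac i2(I+X)\bigr).
\end{equation}
Take $X=\pm r\,vv^\dagger$ with $\norm v=1$ and $r>0$. Plancherel's theorem and~\eqref{eq:growth} give
\[
 \int e^{rv^\dagger\xi v}\norm{\psi_t}^2d\xi\le e^{rz/8},\qquad
 \int e^{-rv^\dagger\xi v}\norm{\psi_t}^2d\xi\le e^{r(t+z/8)} .
\]
Letting $r\to\infty$ proves the claim about the support.

Next take $X=uu^\dagger$. Combining~\eqref{eq:trajectory},~\eqref{eq:shift} and Plancherel's theorem,
\[
 p_1=c_f^{-1}\,\E_u\iint e^{u^\dagger\xi u}\bra{\psi_T}E\otimes(I+uu^\dagger)^{\otimes N}\ket{\psi_T}\,d\xi\,d\bt
 =\iint\bra{\psi_T}E\otimes\sL_N\ket{\psi_T}\,d\xi\,d\bt .
\]
The same formula with $I$ in place of $\sL_N$ gives $p_0$. Since $\pm E\otimes(\sL_N-1)\preceq\abs{\sL_N-1}$, the lemma follows.
\end{proof}

Regard the subspace $\cV$ of the system as site $0$. For an observable $\sO$ and $N<m$, define
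\[
 (\cG\sO)_N=\sO_{N+1}-(1+\nabla_0)\sO_N,
\]
where site $0$ takes the place of site $N+1$ in $\sO_{N+1}$.

\begin{lemma}[Evolution of observables]\label{lem:evolution}
The mean $\avg\sO_t$ is unchanged by controls. Between controls,
\[
 \frac d{dt}\avg\sO_t=\iint_{N<m}\bra{\Pi\psi_t}(\cG\sO)_N\ket{\Pi\psi_t}\,d\xi\,d\bt,
\]
where $\Pi$ projects the system onto $\cV$. In particular, for every smooth real function $G$ on $\{\xi\prec z\}$, the observable $(\cN_{[N]}G)_N$ has constant mean $\int\abs f^2G\,d\xi$.
\end{lemma}

\begin{proof}
Controls are isometries that do not depend on $\xi$ or act on the record. Between events, $\dot\chi_t=(-iH-\Pi/2)\chi_t$. The Fourier transform turns this into
\[
 \dot\psi_t=\sum_\alpha(e_\alpha)_0\,\partial_\alpha\psi_t-\tfrac12\Pi\psi_t .
\]
The support of $\psi_t$ is compact, so we may integrate by parts, and the first term contributes $-\nabla_0\sO_N$. The second contributes $-\sO_N$. Differentiating the range of the last jump time adds the trajectories with a jump at time $t$. That jump moves $\Pi\psi_t$ from the system to a new site, so it contributes $\sO_{N+1}$. When $N=m$ we have $\Pi\psi_t=0$, and all three terms vanish. The last assertion holds because $\cG$ annihilates $(\cN_{[N]}G)_N$.
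\end{proof}

In particular, $\avg\sL_t=1$. We measure the tester's progress by the observable
\[
 \sV=\frac{(\sL-1)^2}{\sL+1}=\sL-3+4(\sL+1)^{-1}.
\]
Lemma~\ref{lem:likelihood} and Cauchy--Schwarz give
\begin{equation}\label{eq:progress}
 \abs{p_1-p_0}^2\le\avg{\sL+1}_T\,\avg\sV_T=2\avg\sV_T .
\end{equation}

\begin{lemma}[Progress bound]\label{lem:progress}
Let $\kappa$ be as in~\eqref{eq:kappa}, and suppose that $e^{\kappa z/2}\ge8m^2D^3/\kappa$. Then
\[
 \avg\sV_T\le\avg\sV_0+\frac{108\,T}{z^2}.
\]
\end{lemma}

\begin{proof}
Fix $N<m$ and $\xi\prec z$. Write $\sL=\sL_N$, $\sK=1+\sL$ and $\Delta=\nabla_0\sL$. Then $\sL_{N+1}=\sL+\Delta$ and $\Delta\succeq0$. Using $\nabla_0\sK^{-1}=-\sK^{-1}\Delta\sK^{-1}$ and the resolvent identity,
\begin{align}
 \tfrac14(\cG\sV)_N&=(\sK+\Delta)^{-1}-\sK^{-1}+\sK^{-1}\Delta\sK^{-1}\notag\\
 &=\sK^{-1}\Delta(\sK+\Delta)^{-1}\Delta\sK^{-1}
 \ \preceq\ \sK^{-1}\Delta\sL^{-1}\Delta\sK^{-1}.\label{eq:bregman}
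\end{align}
We will dominate $\Delta\sL^{-1}\Delta$ by an observable with small constant mean.

The derivative of $F$ has two expressions,
\[
 \nabla_0F=F\cdot\bigl((z-\xi)^{-1}\bigr)_0=c_f^{-1}\,\E_u\bigl[e^{u^\dagger\xi u}(uu^\dagger)_0\bigr].
\]
Insert $(z-\xi)^{-1}=\int_0^\kappa e^{-s(z-\xi)}ds+(z-\xi)^{-1}e^{-\kappa(z-\xi)}$ into the first expression, and use the second for the remaining resolvent. This gives
\[
 \nabla_0F=c_f^{-1}\,\E_u\Bigl[e^{u^\dagger\xi u}\Bigl(\int_0^\kappa e^{-sz}(e^{s\xi})_0\,ds+e^{-\kappa z}(uu^\dagger e^{\kappa\xi})_0\Bigr)\Bigr].
\]
For any function $Y(\xi)$ that acts trivially on $[N]$, the Leibniz rule gives
\begin{equation}\label{eq:split}
 \cN_{[N]}\bigl(c_f^{-1}e^{u^\dagger\xi u}\,Y\bigr)=\sum_{B\subseteq[N]}W_B\otimes\cN_BY,
 \qquad W_B=c_f^{-1}e^{u^\dagger\xi u}\bigotimes_{j\in[N]\setminus B}(uu^\dagger)_j\succeq0 .
\end{equation}
Therefore $\sL=\E_u\sum_BW_B$ and $\Delta=\E_u\sum_BW_B\otimes R_B$, where
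\[
 R_B=\int_0^\kappa e^{-sz}\,\cN_B(e^{s\xi})_0\,ds+e^{-\kappa z}(uu^\dagger)_0\,\cN_B(e^{\kappa\xi})_0 .
\]
By Lemma~\ref{lem:domination}, every vector $\phi$ satisfies $\norm{(\cN_B(e^{s\xi})_0)\phi}\le e^{sz/2}\bra\phi\cN_By\ket\phi^{1/2}$. The triangle inequality then gives
\[
 R_B^\dagger R_B\preceq a(u)\,\cN_By,\qquad a(u)=\Bigl(\frac2z+\norm u^2e^{-\kappa z/2}\Bigr)^2 .
\]
Each block matrix
\[
 \begin{pmatrix}W_B&W_B\otimes R_B\\ W_B\otimes R_B^\dagger&W_B\otimes R_B^\dagger R_B\end{pmatrix}
\]
is positive semidefinite. Sum over $B$, average over $u$, and take the Schur complement. Using~\eqref{eq:split} once more, we obtain
\[
 \Delta\sL^{-1}\Delta\preceq\E_u\sum_BW_B\otimes R_B^\dagger R_B\preceq\cN_{[N]}G,
 \qquad G(\xi)=y(\xi)\,c_f^{-1}\,\E_u\bigl[a(u)e^{u^\dagger\xi u}\bigr].
\]
By~\eqref{eq:split} and Lemma~\ref{lem:domination}, $\cN_{[N]}G\succeq0$ for all $N\le m$. The function $G$ is invariant under unitary conjugation, so $\cN_{[N]}G$ commutes with $\sK$ by Lemma~\ref{lem:commute}. Since $\sK\succeq1$, inequality~\eqref{eq:bregman} yields $(\cG\sV)_N\preceq4\,\cN_{[N]}G$. Lemma~\ref{lem:evolution} now gives
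\[
 \frac d{dt}\avg\sV_t\le4\int\abs f^2G\,d\xi .
\]

It remains to bound $G$ on the support of $f$, where $\norm\xi_\infty\le z/8$. There $q\le De^{\kappa z/4}+m$, so the hypothesis gives $y\le3$. After reweighting by $e^{u^\dagger\xi u}$, the covariance of $u$ is at most $8/(7z)$, so the mean of $\norm u^4$ is at most $3D^2/z^2$. The mean of $a(u)$ is then at most $(8+6D^2e^{-\kappa z})/z^2\le9/z^2$. Hence $G\le27F/z^2$ on the support of $f$, and $\int\abs f^2F=1$.
\end{proof}

We now choose $f$. A wide $f$ corresponds to a weak Hamiltonian, so we take $f$ about as wide as the support condition permits.

\begin{lemma}[A weak random Hamiltonian]\label{lem:prior}
Let $0<\theta\le1/100$ and $z>0$, and let $D$ exceed an absolute constant. One can choose $f$ so that $\avg\sV_0=O(\theta^2)$ and the following events have probability at least $0.99$:
\begin{align*}
 \text{under the null prior,}\quad&\norm H_\infty\le\frac{3D}{2\theta z};\\
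 \text{under the spiked prior,}\quad&\norm H_\infty\le\frac{3D}{2\theta z}
 \quad\text{and}\quad\frac D{2z}\le\norm u^2\le\frac{2D}z .
\end{align*}
\end{lemma}

\begin{proof}
Below, $o(1)$ refers to $D\to\infty$ and is uniform in $z$ and $\theta$. We use the standard fact that a Hermitian matrix with independent $N(0,1)$ coordinates in the basis $\{e_\alpha\}$ has norm at most $3\sqrt D$ with probability $1-o(1)$. Let $\sigma=\theta z/\sqrt D$, and take
\[
 f(\xi)\ \propto\ \varphi(\xi)\exp\Bigl(-\frac{\Tr\xi^2}{4\sigma^2}\Bigr).
\]
Here $0\le\varphi\le1$ is smooth, equals $1$ when $\norm\xi_\infty\le z/16$, and vanishes when $\norm\xi_\infty\ge z/8$.

Under the spiked prior, $u$ is a mixture of Gaussians with covariances $(z-\xi)^{-1}$, where $\norm\xi_\infty\le z/8$. So the bounds on $\norm u^2$ hold with probability $1-o(1)$.

Fix $u$ with $\norm u^2\le2D/z$. The choice $u=0$ covers the null prior. The function $f_{uu^\dagger}$ is proportional to $\varphi$ times the same Gaussian translated by $\sigma^2uu^\dagger$, a matrix of norm at most $2\theta^2z$. Since $3\theta z+2\theta^2z\le z/16$, removing $\varphi$ changes the normalized function by $o(1)$ in $L^2$. By Plancherel's theorem, this changes the conditional law of $H$ by $o(1)$ in total variation. Without $\varphi$, that law has independent $N(0,1/(4\sigma^2))$ coordinates. Hence $\norm H_\infty\le3\sqrt D/(2\sigma)=3D/(2\theta z)$ with probability $1-o(1)$.

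Finally, $\avg\sV_0\le\int\abs f^2(F-1)^2d\xi$. On the convex set $\{\norm\xi_\infty\le z/8\}$, the function $\log F$ has gradient $(z-\xi)^{-1}$, whose Hilbert--Schmidt norm is at most $2\sqrt D/z=2\theta/\sigma$. Extend it to all $\xi$ with the same Lipschitz constant. Subtract its mean under the Gaussian law with $N(0,\sigma^2)$ coordinates, and call the result $\Theta$. Under that law, Gaussian concentration gives $\E e^{2\Theta}\le e^{8\theta^2}$, and Jensen's inequality gives $\E e^\Theta\ge1$. For large $D$, the density $\abs f^2$ is at most twice the Gaussian density. Thus
\[
 \int\abs f^2(e^\Theta-1)^2d\xi\le2(e^{8\theta^2}-1)=O(\theta^2).
\]
On the support of $f$ we have $F=e^\Theta/\int\abs f^2e^\Theta$, so $\int\abs f^2(F-1)^2=O(\theta^2)$ as well.
\end{proof}

\begin{theorem}[Time lower bound]\label{thm:lower}
There is an absolute constant $C_0$ with the following property. Let $h\ge C_0\delta$ and $\Lambda\ge C_0\eps_2$. For each of the three measures, every tester needs total time
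\[
 \Omega\left(\frac{d\,\eps_2}{\delta^2}+\frac{d^2\eps_1}{\delta^2\log^3(2d\eps_2/\delta)}\right).
\]
\end{theorem}

\begin{proof}
The first term is Theorem~\ref{thm:cal-lower}. For the second, we may assume that $\eps_1>0$ and that $D$ exceeds the constant in Lemma~\ref{lem:prior}. Fix $\theta$ small enough that $\avg\sV_0\le1/200$ in that lemma, and put $C_0=3/\theta+4$. Set
\[
 \ell=\log\frac{2d\eps_2}\delta,\qquad z=\frac{D\eps_1}{2\delta},\qquad T_*=\frac{cz^2}{\ell^3},
\]
where $c>0$ is a small absolute constant. Measure rates in units of $\eps_1/2$ and times in units of $2/\eps_1$. In the original units, $T_*$ equals $cD^2\eps_1/(2\delta^2\ell^3)$, which is the bound we want.

If $T_*<1$, then $T_*\le\sqrt{T_*}\le z$. In the original units $z$ equals $D/\delta$, so the first term already gives the bound. Assume therefore that $T_*\ge1$, and suppose that a tester has total time $T\le T_*$.

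Consider the events of Lemma~\ref{lem:prior} in the original units. The Hamiltonian has norm at most $3\delta/(2\theta)\le h$. By Lemma~\ref{lem:variational}, a null generator has $s=\eps_1$, and a spiked generator has
\[
 s=\eps_1(1+\norm u^2)\in[\eps_2,\ \eps_1+4\delta].
\]
In both cases $\norm\cL_\diamond\le3\delta/\theta+\eps_1+4\delta\le\Lambda$. So, with probability at least $0.99$, the two priors produce a valid YES instance and a valid NO instance, respectively. Cap the tester at $m=\lceil100T_*\rceil$ jumps. Then
\[
 p_0\le0.35+0.01+0.01,\qquad p_1\ge0.65-0.01,
\]
and hence $p_1-p_0>1/4$.

We check the hypothesis of Lemma~\ref{lem:progress}. For small $c$ we have $m\le101cz^2/\ell^3\le z^2\le e^{2\ell}$. Hence $\log_2(2m)=O(\ell)$ and $\kappa z=\Omega(\ell/\sqrt c)$, while $8m^2D^3/\kappa=e^{O(\ell)}$. The implicit constants do not depend on $c$, so the hypothesis holds once $c$ is small enough. Lemma~\ref{lem:progress} and~\eqref{eq:progress} then give
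\[
 \abs{p_1-p_0}^2\le2\Bigl(\frac1{200}+\frac{108\,c}{\ell^3}\Bigr)<\frac1{16},
\]
a contradiction.
\end{proof}

\end{document}
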